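# Observability of Inertial Parameters from Free-Flight Motion Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the motion of a robot in free flight reveals about its inertial parameters when no force or torque is measured. The setting is an open-chain mechanism with known kinematics, physically consistent bodies, and exact data. Over all flights, only the overall scale of the base parameters is lost, unless the center of mass is fixed relative to one body. In that case exactly one more combination is lost, and an $O(N)$ test decides between the two cases. Much smaller experiments often suffice. With revolute joints, unpowered flights reveal as much as powered ones. With revolute joints and at least two bodies, for almost every mass distribution, almost every single unpowered toss identifies all base parameters up to scale. Finally, flight at zero angular momentum identifies them up to scale for every robot that has two nonparallel hinges whose end parts have off-axis centers of mass. The same holds for almost every mass distribution on any mechanism with a hinge.

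## 1 Introduction

Inertial identification usually compares measured motion with measured force. Its structural limits are well understood for open chains. Wensing, Niemeyer and Slotine (2017) showed that the undetectable parameter changes are sums of inertia transfers across joints. Their Recursive Parameter Nullspace Algorithm (RPNA) computes these changes.

That theory quantifies over all positions, velocities and accelerations. A falling robot, an airborne athlete or a free-floating space manipulator visits only those that conserve momentum. The available data then depend on the unknown parameters themselves. Wensing et al. remark that ballistic motion loses the total mass and may lose more, and they leave the extent of the loss undetermined. This paper determines it, and then asks how little motion is needed.

### 1.1 Related previous work

**Motivation:** Identification from motion alone applies to people and animals, to uncooperative satellites, and to robots with poorly known actuator torques. In several of these settings the experimenter cannot choose the joint trajectories. In others the angular momentum is zero throughout.

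**Approaches:** The closest work is by Ayusawa, Venture and Nakamura (2010, 2014). They proved that the external wrench identifies the same parameters as the full generalized force. They also proposed identification from free flight, and reported that everything except the total mass is generally identifiable in this way. The method and this expectation are theirs. We give the exact exceptions, and prove guarantees for unpowered and zero-momentum experiments.

Momentum methods are also established in space robotics (Murotsu et al., 1993). Naveen, Shah and Misra (2018) estimate all base parameters of a tree using reaction wheels of known inertia and numerically optimized trajectories. Kobayashi and Putkaradze (2026) recover the normalized inertia of a single rigid body from torque-free motion.

Three borrowed tools are used below. The first is the geometric view of zero-momentum motion (Montgomery, 1993). The second is the pairing of Killing fields with harmonic forms (Yano and Bochner, 1953). The third is the study of a linkage at infinite complex joint angles, which appears in dynamic balancing (Gosselin et al., 2009) and bond theory (Hegedüs et al., 2013).

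### 1.2 Contribution

Table 1 lists the four results. Three of its rows hold for every physically consistent mass distribution meeting the stated conditions. This matters because real robots have symmetries that a generic statement may exclude.

| Theorem | Data | Mechanism | Mass distribution | Base parameters lost |
|---|---|---|---|---|
| 1 | All flights | Any tree | Every | 1, or 2 in one explicit case |
| 2 | Unpowered flights | Revolute tree | Every | As in Theorem 1 |
| 3 | Almost any one unpowered flight | Revolute tree, $N\ge2$ | Almost every | 1 |
| 4(a) | Zero angular momentum | Any tree | Every one satisfying (S) | 1 |
| 4(b) | Zero angular momentum | Tree with a hinge | Almost every | 1 |

*Table 1. Summary of results. Condition (S) is stated in Section 5.*

### 1.3 Organization

Section 2 sets up the problem. Sections 3, 4 and 5 treat general, unpowered and zero-momentum flight. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

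## 2 Main Concepts

**Mechanism:** We consider a floating tree of $N$ rigid bodies with revolute, prismatic, helical, cylindrical, planar or spherical joints. The joint configuration $q$ is called the *shape*. The true parameters $\pi\in\mathbb R^{10N}$ are always *physically consistent*: each body has positive mass, and its central principal moments satisfy the strict triangle inequalities. Such parameters form an open convex cone (Wensing, Kim and Slotine, 2018). "Almost every" refers to Lebesgue measure.

**Flights:** A *flight* is a motion under uniform gravity and arbitrary joint torques. We describe it in the nonrotating frame at the true center of mass (CoM), where gravity disappears. Any $\delta\in\mathbb R^{10N}$ can be represented by a signed mass distribution on the bodies. Write $m_\delta$, $h_\delta$ and $J_\delta$ for its total mass, first moment and rotational inertia. Its linear momentum is $\dot h_\delta$ and its angular momentum is
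$$L_\delta=\int r\times\dot r\,d\delta .$$
For $\delta=\pi$ we omit the subscript and call $L$ the *spin*.

With joint torques unknown, only the six base rows of the dynamics constrain the parameters. The vector $\delta$ satisfies them along a flight exactly when $\dot h_\delta$ and $L_\delta$ are constant. We then call $\delta$ *undetected*.

**Nullspaces:** Let $\mathcal N$ be the nullspace of the full regressor, as computed by the RPNA. For revolute trees, $\dim\mathcal N=3(N-1)$. Let $\mathcal N_{\rm fl}$ contain the vectors undetected on all flights, and $\mathcal N_0$ those undetected on all zero-spin flights. Then
$$\mathcal N_\pi:=\mathcal N\oplus\mathbb R\pi\ \subseteq\ \mathcal N_{\rm fl}\ \subseteq\ \mathcal N_0 .$$
Data *identify the robot up to scale* if their nullspace is $\mathcal N_\pi$. Such data, together with the total mass, determine the whole dynamic model and hence all joint torques.

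We use the theorem of Ayusawa et al. (2014), reproved in Appendix H of Wensing et al. (2017): a variation lies in $\mathcal N$ if and only if it leaves the base rows unchanged for all positions, velocities and accelerations. In our notation,
$$\delta\in\mathcal N\iff m_\delta=0,\quad h_\delta\equiv0,\quad L_\delta\equiv0. \tag{1}$$

**Zero-spin velocities:** Each joint rate extends uniquely to a velocity with $L=0$. Every velocity is such a velocity plus a rigid rotation at the rate $J^{-1}L$.

**Lemma 1.**

*(a) $\delta\in\mathcal N_0$ if and only if $\dot h_\delta$ and $L_\delta$ vanish on all zero-spin velocities. In that case $L_\delta=J_\delta J^{-1}L$.*

*(b) If $\delta\in\mathcal N_0$, $m_\delta=0$, and $h_\delta$ and $J_\delta$ vanish on an open set of shapes, then $\delta\in\mathcal N$.*

*Proof.* The base rows are affine in the acceleration, and their linear part is the momentum. At any state, the differences of attainable accelerations are exactly the zero-spin velocities. This proves the forward implication in (a). The converse is immediate, and the decomposition above gives the formula. In (b), $h_\delta$ and $J_\delta$ vanish everywhere by analyticity, so (a) and (1) apply. ∎

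## 3 General Flight

Let $\delta\in\mathcal N_{\rm fl}$. Subtracting a multiple of $\pi$, we assume $m_\delta=0$.

### 3.1 Locked joints

With the joints locked, $|h_\delta|$ is constant and $\ddot h_\delta=0$. Differentiating $|h_\delta|^2$ twice gives $\dot h_\delta=\omega\times h_\delta=0$. Since $\omega$ is arbitrary, $h_\delta\equiv0$.

Next, every solution of Euler's equations for $J$ solves them for $J_\delta$. Steady rotations show that $J_\delta$ is diagonal in a principal frame of $J$, with entries $\lambda_iJ_i$, say. The first Euler equation gives
$$J_2(\lambda_2-\lambda_1)=J_3(\lambda_3-\lambda_1).$$
Label the axes so that $\lambda_1$ is the median of the three. Both sides must then vanish, so $J_\delta=\lambda(q)J$.

### 3.2 Moving joints

Lemma 1 now gives $L_\delta=\lambda(q)L$. Any path of shapes can be followed with $L\neq0$, so $\lambda$ is constant. If $\lambda=0$, then $\delta\in\mathcal N$. Thus $\mathcal N_{\rm fl}/\mathcal N_\pi$ has dimension at most one.

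The extra dimension occurs when the CoM is fixed in the frame of some body. A point mass attached to that body at the CoM is in free fall, and so is undetected. It is not in $\mathcal N_\pi$, because it has $m_\delta\ne0$ and $J_\delta=0$. This is the only exception.

### 3.3 Theorem and algorithm

**Theorem 1.** *For every physically consistent floating tree, $\mathcal N_{\rm fl}=\mathcal N_\pi$, unless the CoM is fixed in the frame of one body for all shapes. In that case $\mathcal N_{\rm fl}$ is spanned by $\mathcal N_\pi$ and a point mass on that body at the CoM. Given $\pi$, Algorithm 1 decides between the cases in $O(N)$ operations.*

*Proof.* See Appendix A. ∎

Cutting a joint leaves two *sides*. A side is *balanced* if the joint is revolute and the side's CoM is on the axis, or if the joint is spherical and the side's CoM is at its center. Below, body 1 is the base and joint $i$ connects body $i$ to its parent $p(i)$.

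> **Algorithm 1: Flight nullspace**
> 1. Obtain $\mathcal N$ from the RPNA and append $\pi$.
> 2. At any one shape, compute the mass and first moment of every subtree by an inward pass. Subtract from the totals to obtain the opposite sides.
> 3. Set $u_i=0$ if the child side of joint $i$ is balanced, and $u_i=1$ otherwise. Define $u_i'$ likewise for the parent side.
> 4. Set $n_1=\sum_iu_i$. On an outward pass, set $n_i=n_{p(i)}-u_i+u_i'$.
> 5. If some $n_r=0$, append a point mass on body $r$ at the CoM.

## 4 Unpowered Flight

Section 3 used actuators both to lock and to steer the joints. We now set all joint torques to zero and assume that the joints are revolute. Identification still uses only the base rows.

### 4.1 Hidden conservation laws

Unpowered flights are the geodesics of the kinetic-energy metric on the compact manifold $\mathcal Q=SO(3)\times\mathbb T^{N-1}$. Suppose that $\delta$ is undetected on all of them, and normalize to $m_\delta=0$.

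The bounded function $h_\delta$ has $\ddot h_\delta=0$ on every geodesic, so it is constant on $\mathcal Q$. It also rotates with the robot. Therefore $h_\delta\equiv0$.

For $\xi\in\mathbb R^3$, let $X_\xi$ be the vector field dual to the one-form $\xi\cdot L_\delta$. Conservation along all geodesics says that $X_\xi$ is a Killing field. Rotating the whole robot by $R$ carries $X_\xi$ to $X_{R\xi}$.

Let $\eta_j=dq_j+du_j$ be the harmonic one-form in the cohomology class of $dq_j$, with $u_j$ of mean zero. By uniqueness, $u_j$ is rotation invariant, so it depends only on $q$. The flow of a Killing field preserves harmonic forms, and Cartan's formula then shows that $\eta_j(X_\xi)$ is constant on $\mathcal Q$. This constant is linear in $\xi$ and invariant under rotations of $\xi$. Hence
$$\eta_j(X_\xi)=0\qquad\text{for all }j,\xi .$$

The wedge product of the $\eta_j$ integrates to $(2\pi)^{N-1}$ over the torus, so the $\eta_j$ are independent on an open set of shapes. There $X_\xi$ moves no joint. By analyticity it moves no joint anywhere. Joint torques therefore do no work on $X_\xi$, and $\xi\cdot L_\delta$ remains conserved when they are applied. Thus $\delta\in\mathcal N_{\rm fl}$.

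### 4.2 Theorems

**Theorem 2.** *For every physically consistent revolute tree, the nullspace of all unpowered flights is $\mathcal N_{\rm fl}$. For almost every choice of $10N$ initial states, the resulting unpowered flights already have this nullspace, however short they are.*

*Proof.* The first claim was shown above. For fixed $\delta\notin\mathcal N_{\rm fl}$, the unpowered base rows applied to $\delta$ are therefore a nonzero analytic function of the state. Almost every new initial state thus lowers the dimension of the current nullspace, until $\mathcal N_{\rm fl}$ is reached. ∎

For almost all robots, one toss is enough.

**Theorem 3.** *Fix any revolute tree with $N\geq2$ and any placement of its axes. For almost every physically consistent $\pi$ and almost every initial state, every time interval of the unpowered flight identifies the robot up to scale.*

*Proof.* See Appendix B. ∎

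**Remark 1.** Bounded joint torques cannot spoil sufficiently fast tosses. Multiply the initial velocities in Theorem 2 or 3 by $s$. After rescaling time, the torques are divided by $s^2$. As $s\to\infty$, positions and velocities therefore converge to the unpowered ones, uniformly over all torque histories obeying a fixed bound. Rank is lower semicontinuous, so for large $s$ the flights over $[0,1/s]$ have the stated nullspace.

## 5 Restricted Flight: Zero Spin

A robot released from rest does not tumble when its joints are locked, so Section 3.1 no longer applies. The only information is the counter-rotation that accompanies a change of shape.

A *hinge* is a one-parameter group of rotations allowed by a joint. Examples are a revolute joint and any axis through the center of a spherical joint. Choose two hinges and lock everything else. The robot becomes a chain $A$–$B$–$C$, where $B$ is massless if both hinges belong to the same joint.

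> **Condition (S).** At some shape there are two hinges with nonparallel axes, such that the CoM of each end part, $A$ and $C$, lies off the axis of its own hinge.

**Theorem 4.** *Consider a physically consistent floating tree.*

*(a) If (S) holds, then $\mathcal N_0=\mathcal N_\pi$.*

*(b) If the mechanism has at least one hinge, then $\mathcal N_0=\mathcal N_\pi$ for almost every $\pi$.*

*Proof.* See Appendices C and D. ∎

**Corollary 1.** *Suppose $\mathcal N_0=\mathcal N_\pi$. Fix any initial attitude and any spin, including zero. Drive the joints along polynomials of degree less than $30N$ in exponential coordinates. For almost every choice of coefficients, every time interval of the flight identifies the robot up to scale.*

*Proof.* Choose $K\le10N$ zero-spin velocities, with joint coordinates $q^{[j]}$ and rates $u^{[j]}$, whose momenta have common nullspace $\mathcal N_0$. Hermite interpolation gives a polynomial with
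$$q(j)=q^{[j]},\qquad \dot q(j)=0,\qquad \ddot q(j)=u^{[j]} .$$
Follow $q(st)$. At time $j/s$, the base rows in body coordinates, divided by $s^2$, converge as $s\to\infty$ to the momentum of the $j$th chosen velocity. So some polynomial has nullspace $\mathcal N_\pi$ on $[0,1]$. The Gram matrix of the base rows is analytic in the coefficients, so almost every polynomial does. Analyticity in time extends this to every interval. ∎

**Remark 2.** The proof of Lemma 1(a) uses only differences of accelerations at one state. External forces that depend only on time and state cancel from these differences. Under the hypotheses of Theorem 4, the response of the base to all joint accelerations therefore identifies the robot up to scale even with unknown forces of this kind, such as drag or an elastic suspension.

## 6 System-Level Examples

**Quadruped:** Consider 13 bodies and 12 revolute joints, as in the Cheetah 3 model of Wensing et al. (2017) without its rotors. There are 94 base parameters. Suppose that one shank has its CoM off the knee axis, and that another leg has its CoM off its abduction axis. Then (S) holds. Zero-spin flight identifies all 93 ratios of the base parameters, whatever symmetries the legs share.

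**Gyrostat:** A spacecraft with statically balanced wheels has its CoM fixed in the hull. By Theorem 1, exactly two combinations are lost over all flights. They are the scale of the mass and, separately, the scale of the rotational inertias.

**Planar chain:** Let all axes be parallel to $z$, and let all bodies be symmetric about one plane normal to $z$. Zero-spin motions are then planar. A pure rotational inertia $uu^\top$ on one body, with $u\perp z$, lies in $\mathcal N_0$ but not in $\mathcal N_\pi$.

The last two examples show that neither the off-axis requirement nor the nonparallel requirement can simply be deleted from (S).

## 7 Conclusions

For open chains, giving up all force measurements costs one scale factor, or two when the CoM is fixed relative to a body. Under the conditions of Theorems 2–4, nothing further is lost by giving up actuation or by giving up spin.

Some cases remain open. Theorem 3 does not list its exceptional mass distributions, and Theorem 4 does not classify the robots that fail (S). Geared rotors, closed loops and measurement noise are not treated.

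## Appendix A: Proof of Theorem 1

By Section 3, it remains to show that the CoM is fixed relative to a body whenever some $\delta$ has $m_\delta=0$, $h_\delta\equiv0$ and $J_\delta\equiv J$. For such a $\delta$, the matrix $J_\delta$ does not depend on the reference point.

From any shape, move one joint along a screw with direction $z$ and parameter $\theta$, holding one side still. Suppose the screw advances along $z$. Then $z\cdot h_\delta\equiv0$ forces the moving side to have zero $\delta$-mass, so $J_\delta=O(|\theta|)$ for large $|\theta|$. But $\operatorname{tr}J$ grows like $\theta^2$. Hence every joint is revolute or spherical.

For a pure rotation, a reference point on the axis shows that $z^\top J_\delta z$ is independent of $\theta$. On the other hand, $z^\top Jz$ is a constant plus a positive multiple of the squared distance, normal to $z$, between the CoMs of the two sides. One of these CoMs must therefore be on the axis. At a spherical joint this holds for every axis, so one CoM is at the center. Thus each joint has a balanced side at each shape. By analyticity, one of its sides is balanced at all shapes.

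Direct each joint toward that side. Some body $r$ has no incoming edge. The CoM of each branch leaving $r$ then stays on a line fixed in $r$. Turning any hinge moves that CoM on a circle, and a circle contained in a line is a point. So the total CoM is fixed in $r$.

In Algorithm 1, $n_r$ counts the joints whose side away from $r$ is unbalanced. If the CoM is fixed in $r$, moving each joint alone shows that $n_r=0$. Conversely, suppose $n_r=0$ at one shape. Induction from the leaves toward $r$ shows that the CoM of each far side is fixed in both bodies at its joint, for all shapes. So the CoM is fixed in $r$. Each pass takes $O(N)$ operations. ∎

## Appendix B: Proof of Theorem 3

It suffices to find one $\pi$ and one initial state with nullspace $\mathcal N_\pi$ on $[0,1]$. Indeed, the Gram matrix of the momenta modulo constants is analytic in $\pi$ and the initial state, and the flight is analytic in time.

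We prove a stronger statement by induction. Let $\mathcal F$ be the span, modulo constants, of the following functions $[0,1]\to\mathbb R^6$:

- the momenta $(L_\delta,\dot h_\delta)$;
- the functions $(s,0)$, where $s$ is a vector fixed in any body.

The momenta contribute at most $10N-\dim\mathcal N_\pi=7N+2$ dimensions. The vectors contribute at most $2N+1$, since each axis is shared by two bodies. We show that $\dim\mathcal F=9N+3$ is attained for $N\ge2$.

Equality forces the nullspace to be $\mathcal N_\pi$. It also implies that no nonzero body-fixed vector is constant, because a nontrivial combination of shared-axis relations involves at least two bodies.

**One body.** We use the classical free motion (Landau and Lifshitz, 1976, §§33–37). During one period of its body-frame angular velocity, a symmetric top turns about $L$ through the angle $2\pi|L|/|(J_3-J_1)\omega_3|$. Choose a motion for which this is not a multiple of $2\pi$, and perturb to a slightly asymmetric body. The property persists. The components of $\omega$ are now nonzero multiples of the Jacobi functions cn, sn and dn, so $\omega$ lies in no affine plane of the body. Place the CoM off the axis of the first joint to be added.

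If $\dot h_\delta$ is constant, then $\omega\times h_\delta=0$ as in Section 3.1, so $h_\delta=0$. If $J_\delta\omega+s$ is constant in space, periodicity makes it a multiple $\lambda L$. Nonplanarity then gives $J_\delta=\lambda J$ and $s=0$. So $\dim\mathcal F=11$, and no nonzero body-fixed vector is constant.

**Adding a leaf.** We need nine new dimensions, or ten for the first leaf. Let $z$ be the new axis and $o$ a point on it. Let $a\perp z$ be a unit vector fixed in the leaf, and put $a^\perp=z\times a$. Give the leaf $\eta$ times the following parameters about $o$:
$$\text{mass }1,\qquad \text{first moment }\kappa a,\qquad \text{inertia }\mathbf 1+\kappa(aa^\top-a^\perp a^{\perp\top}).$$
These are physically consistent for $\eta>0$ and small $\kappa$. Let $\alpha$ be the $z$-component of the leaf's absolute angular velocity, with $\alpha(0)=\Omega$. We let $\eta\to0$, then $\kappa\to0$, then $\Omega\to\infty$.

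After the leaf's equation is divided by $\eta$, the equations of motion are regular at $\eta=0$. In that limit the old tree follows its old flight. With $\omega$ the angular velocity of the parent, Euler's equation gives
$$\dot\alpha=\kappa\,\partial_\theta U,\qquad U=(a\cdot\omega)^2-a\cdot\ddot o .$$
Here $a=\cos\theta\,e_1+\sin\theta\,e_2$, and the frame $(e_1,e_2,z)$ turns with the part $\omega_\perp$ of $\omega$ normal to $z$. Since $z$ is not constant, $\omega_\perp\not\equiv0$. At $\kappa=0$ we have $\alpha=\Omega$ and $\theta=\Omega t$.

The following functions are limits of elements of $\mathcal F$, up to $O(1/\Omega)$. Throughout, $u$ ranges over $\{a,a^\perp\}$.

1. The vectors $u$ give $(u,0)$.
2. The inertias $uz^\top+zu^\top$, after subtracting $\Omega(u,0)$, give $((u\cdot\omega)z,0)$.
3. The two traceless inertias $D$ in the plane normal to $z$ give $(D\omega_\perp,0)$.
4. The first moments $u$ about $o$, divided by $\Omega$, give $(o\times(z\times u),\,z\times u)$.
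5. The inertia $zz^\top$ gives $(\alpha z,0)$. Subtract $\Omega(z,0)$ and multiply by $\Omega/\kappa$. The coefficient of $z$ tends to
$$\Omega\int_0^t\partial_\theta U\,dt=U(t,\Omega t)-U(0,0)-\int_0^t\partial_tU\,dt .$$
After adding a multiple of $(z,0)$ we obtain $(\tilde Uz,0)$, where $\tilde U$ is $U$ minus its mean over $\theta$.
6. For the first leaf only, the CoMs satisfy $m_1r_1+\eta r_2=0$ with $r_2=o+\kappa a$. A mass $m_1/\eta$ at $r_1$ and a unit mass at $r_2$ together give $(r_2\times\dot r_2,0)$ as $\eta\to0$. Subtract $(o\times\dot o,0)$, which in this limit is the momentum of a rotational inertia on body 1. Dividing by $\kappa\Omega$ gives $(o\times a^\perp,0)$.

Each is a trigonometric polynomial in $\theta=\Omega t$ with mean zero, while the old functions do not involve $\theta$. By the Riemann–Lebesgue lemma, their Gram matrix converges to the one obtained by treating $t$ and $\theta$ as independent. It remains to check that the new functions of $(t,\theta)$ are linearly independent.

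In a vanishing combination, the linear momentum eliminates item 4. The second harmonic of the $z$-component then eliminates item 5. Its first harmonic reads
$$(\lambda_1a+\lambda_2a^\perp)\cdot\omega+\lambda_3\,a\cdot o=0,$$
where $\lambda_3$ occurs only for the first leaf. Suppose $(\lambda_1,\lambda_2)\ne0$. For a later leaf this gives $\omega_\perp\equiv0$. For the first leaf it makes $\omega_\perp$ constant in body 1, against nonplanarity. So $\lambda_1=\lambda_2=0$, and $\lambda_3=0$ because $o_\perp\neq0$. Finally, the first and second harmonics eliminate items 1 and 3.

Choosing $\Omega$ large, then $\kappa$ small, then $\eta$ small preserves independence and completes the induction. ∎

## Appendix C: Proof of Theorem 4(a)

We send one hinge angle to complex infinity, where the zero-spin equations become explicit. Physical consistency then excludes each degeneracy that could hide a parameter.

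### C.1 Three-part dynamics

Fix a shape satisfying (S), and use coordinates attached to $B$. Let $z$ and $\zeta$ be the unit hinge axes. The angular velocities of $B$, $A$ and $C$ are
$$\omega,\qquad \omega_A=\omega+\dot q_1z,\qquad \omega_C=\omega+\dot q_2\zeta .$$
Dots on vectors are inertial derivatives, and $\{u,v\}=u\times\dot v+v\times\dot u$.

Let $a\perp z$ be the unit vector from the first axis toward the CoM of $A$. Let $c\perp\zeta$ be the unit vector from the CoM of $C$ toward the second axis. Expand the translational energy $\frac12\sum_{i<j}(m_im_j/m)|\dot r_i-\dot r_j|^2$ of the three CoMs. The coefficient of $\dot a\cdot\dot c$ is positive, so after rescaling the unit of mass,
$$2T=\omega_A^\top K_A\omega_A+\omega^\top K_B\omega+\omega_C^\top K_C\omega_C+2\dot a\cdot\dot b_1+2\dot c\cdot\dot g, \tag{2}$$
$$L=\underbrace{K_A\omega_A+K_B\omega+\{a,b_1\}}_{L_{AB}}+K_C\omega_C+\{c,g\}.$$
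Here $g=a+b_2$, the real vectors $b_1,b_2$ are fixed in $B$, and each real symmetric $K$ is fixed in its own part. The tensor $K_A$ is the central inertia of $A$ plus a positive multiple of $\mathbf 1-aa^\top$. The setup is symmetric in $A$ and $C$.

With $a^\perp=z\times a$ and $a_+=a-ia^\perp$, write
$$K_A=s(\mathbf 1-zz^\top)+k\,zz^\top+\operatorname{Re}\big[e\,a_+a_+^\top+f(a_+z^\top+za_+^\top)\big].$$
The triangle inequality $a^\top K_Aa+z^\top K_Az>a^{\perp\top}K_Aa^\perp$ says that
$$\operatorname{Re}\varepsilon>0,\qquad\text{where }\varepsilon:=2e+k. \tag{3}$$

### C.2 The limit system

All products are extended complex-bilinearly. Choose $n$ with $\zeta\times n=in$. Then $n\cdot n=n\cdot\zeta=0$, and since $z\nparallel\zeta$ we can normalize to $n\cdot z=1$. Let $n'$ be the multiple of $\bar n$ with $n\cdot n'=1$, so that $n\times n'=i\zeta$. Then
$$c=yn+n'/(2y),$$
where $y$ is a constant multiple of $e^{iq_2}$.

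The vectors $yn$, $\zeta$ and $n'/y$ are fixed in $C$. Expand $K_C$ in this basis, and let $e_C$ and $f_C$ be the coefficients of $y^2nn^\top$ and $y(n\zeta^\top+\zeta n^\top)$. A real tensor is symmetric about $\zeta$ exactly when these two coefficients vanish.

Put $\hat x=\zeta-(\zeta\cdot z)n$ and $\hat y=z\times\hat x$. The frame $(\hat x,\hat y,z)$ is complex orthonormal, with $\hat x\times n=in$ and $n=z+i\hat y$. For a constant multiple $x$ of $e^{iq_1}$,
$$a=\chi\hat x-i\nu\hat y,\qquad \chi=\tfrac12(x+x^{-1}),\qquad \nu=\tfrac12(x-x^{-1}).$$
Define
$$\varphi=n\cdot g=\varphi_0+\nu,\qquad \varphi_0=n\cdot b_2,\qquad p_0=\hat x\cdot b_2-f_C .$$

Use the velocity coordinates $(\sigma,\rho,\dot q_1,W,S)$ given by
$$\omega=\sigma\hat x+\rho n+(W/y)n',\qquad \dot q_2=S-\sigma,$$
and let $y\to\infty$ with these fixed. Since $\dot c=iSy\,n-iW\zeta+O(1/y)$,
$$n\cdot L\to n\cdot L_{AB}+\varphi W,\qquad L/y\to(e_CW+f_CS)n+n\times(\dot g-iSg). \tag{4}$$
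For any $v$ we have $n\times v=i(n\cdot v)\zeta-i(\zeta\cdot v)n$. In the limit,
$$n\cdot\dot g=i(\chi\dot q_1-\varphi\sigma),\qquad \hat x\cdot\dot g=i(\varphi\rho+\nu\dot q_1).$$
Writing $\ell$ for the limit of $2n\cdot L_{AB}$, the limiting zero-spin equations are therefore
$$2\varphi W=-\ell,\qquad \varphi(S+\sigma)=\chi\dot q_1,\qquad e_CW+R_{p_0}=0, \tag{5}$$
where $R_p=\varphi\rho+\nu\dot q_1-(p+\chi)S$.

To compute $\ell$, put $P=\sigma-\rho$, $Q=\sigma+\rho$ and $\alpha=\rho+\dot q_1$. In the limit, $n\cdot\{a,n\}=0$ and
$$2n\cdot\{a,\hat x\}=2\chi\alpha-xQ+P/x,\qquad 2n\cdot\{a,z\}=-2\nu\alpha-xQ-P/x .$$
Adding the terms from $K_A$ and $K_B$ gives, for constants $\beta_1,\beta_2$,
$$\ell=(ex^2+f_1x+\beta_1)Q+(-\bar ex^{-2}+f_3x^{-1}+\beta_2)P+(f_2x+2k-f_4x^{-1})\alpha . \tag{6}$$
With $b=\hat x\cdot b_1$ and $b'=n\cdot b_1$, the coefficients are
$$f_1=f-b'-b,\quad f_2=f-b'+b,\quad f_3=\bar f-b'+b,\quad f_4=\bar f-b'-b .$$
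In particular,
$$f_1-f_4=f_2-f_3=f-\bar f\in i\mathbb R . \tag{7}$$

We work over the field $\mathbb C(x)$. The first two equations of (5) express $W$ and $S$ through $(\sigma,\rho,\dot q_1)$. The solutions of (5) are then the kernel of
$$E=e_C\ell-2\varphi R_{p_0}=e_C\ell+2(1+p_0\chi-\varphi_0\nu)\dot q_1-2(p_0+\chi)\varphi\sigma-2\varphi^2\rho . \tag{8}$$
If the $\rho$-coefficient of $E$ vanishes, comparing powers of $x$ gives
$$2e\,e_C=1,\quad \bar e=e,\quad f_1+f_2=f_3+f_4=4e\varphi_0,\quad \beta_1-\beta_2+2k=4e\varphi_0^2-2e . \tag{9}$$

### C.3 Excluding degeneracies

**Lemma 2.** *$E\neq0$, and no nontrivial constant combination of $W$ and $S$ vanishes on $\ker E$.*

*Proof.* In the coordinates $(\sigma,\rho,\dot q_1)$, the kernel of $R_p$ is spanned by
$$V=(\chi,-\nu,\varphi),\qquad V_p=(\varphi,-p-\chi,0).$$
On $V$ we have $S=0$ and $(P,Q,\alpha)=(x,x^{-1},\varphi_0)$. A form of type (6) vanishes on $V$ exactly when
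$$\beta_2=-e-\varphi_0f_2,\qquad \beta_1=\bar e+\varphi_0f_4,\qquad f_1+f_3=-2k\varphi_0 . \tag{10}$$

*Case 1: $S=0$ on $\ker E$.* Then $\ker E=\ker S$, which contains $(0,1,0)$ and $V$. So (9) holds, and since $e_C\neq0$, so does (10). By (7) and (9), $f_1+f_3=4e\varphi_0$. Hence $\varepsilon\varphi_0=0$, and $\varphi_0=0$ by (3). The equations for $\beta_1$ and $\beta_2$ now give $2e+2k=-2e$, contradicting (3).

*Case 2: $E=0$, or $W=\lambda S$ on $\ker E$ for a constant $\lambda$.* If $E=0$, then $e_C\ne0$ and $\ell$ vanishes on $\ker R_{p_0}$. Otherwise, (5) gives $\ker E=\ker R_p$ with $p=p_0-e_C\lambda$, and $\ell+2\lambda\varphi S$ vanishes there. Now
$$2\varphi S=2\chi\alpha-xQ+P/x-\varphi_0(P+Q),$$
so adding a constant multiple of it to $\ell$ changes only $b,\beta_1,\beta_2$. In both situations, a form satisfying (6) and (7), with the same $e$ and $k$, vanishes on $V$ and on some $V_p$.

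Put $u=\varphi_0-p$ and $v=\varphi_0+p$. On $V_p$ we have $(P,Q,\alpha)=(x+v,\ u-x^{-1},\ -p-\chi)$. The coefficients of $x^{\pm2}$ give $f_2=2eu$ and $f_4=2\bar ev$. By (10) we may set
$$d=f_1+kv=-(f_3+ku).$$
Using (10), the coefficients of $x$, $x^{-1}$ and $1$ give
$$du=\varepsilon(1+uv),\qquad dv=-\bar\varepsilon(1+uv),\qquad 2d=(\bar e-e)(u+v)(1+uv).$$
Condition (7) becomes
$$d+\varepsilon u=d-\bar\varepsilon v\in i\mathbb R .$$
Multiplying $\varepsilon u+\bar\varepsilon v=0$ by $d$ gives $(\varepsilon^2-\bar\varepsilon^2)(1+uv)=0$. By (3), $(e-\bar e)(1+uv)=0$. Hence $d=0$, and then $uv=-1$. Now $\varepsilon u$ is purely imaginary, yet
$$(\varepsilon u)^2=-\varepsilon\bar\varepsilon\,uv=|\varepsilon|^2>0 .$$
This is a contradiction. ∎

**Passing to the limit:** Suppose a linear form in the velocities, with trigonometric polynomial coefficients, vanishes on all real zero-spin velocities. Together with the rows of $L$ it gives a $4\times5$ matrix. The maximal minors vanish for real angles, hence for complex angles. They still vanish after changing variables, rescaling rows and taking limits. By Lemma 2, system (5) has rank three. So if a power of $y$ times the form has a limit as $y\to\infty$, that limit vanishes on $\ker E$.

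**Lemma 3.** *No nonzero real vector $w$ fixed in $B$ satisfies $w\cdot\omega=0$ on all zero-spin velocities.*

*Proof.* The limit of $w\cdot\omega$ is a constant form in $(\sigma,\rho)$. It is nonzero, because a real vector orthogonal to $\zeta$ and $n$ vanishes. So $E$ is a multiple of it. The constant term of the $\dot q_1$-coefficient in (8) gives $e_Ck=-1$.

Also, $\ker E$ contains a constant vector with $\dot q_1=0$ and $(P,Q)\neq0$. On it, the coefficients of $x^{\pm2}$ in (8) give
$$(e_Ce-\tfrac12)Q=(e_C\bar e-\tfrac12)P=0 .$$
The two factors equal $-\varepsilon/2k$ and $-\bar\varepsilon/2k$, contradicting (3). ∎

**Lemma 4.** *No real constant $\lambda$ satisfies $\zeta\cdot\omega=\lambda\dot q_2$ on all zero-spin velocities.*

*Proof.* By Lemma 3, $\lambda\neq0$. Passing to the limit shows that $E$ is proportional to $(1+2\lambda)\varphi\sigma-\lambda\chi\dot q_1$. So (9) holds. With (7), it shows that $f$ is real and $f-b'=2e\varphi_0$. Substitution in (8) gives, for a constant $\beta$,
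$$2eE=(2\varepsilon+\gamma\chi)\dot q_1+(\beta-\gamma\nu)\sigma,\qquad \gamma=2b+4ep_0 .$$
Proportionality means
$$(1+2\lambda)\varphi\,(2\varepsilon+\gamma\chi)+\lambda\chi(\beta-\gamma\nu)=0 .$$
At $x=\pm i$ we have $\chi=0$ and $\varphi=\varphi_0\pm i$. Hence $\lambda=-\frac12$, and then $\beta=\gamma=0$. Thus $\ker E=\{\dot q_1=0\}$.

*A normal form.* Put $\mu=-2e\neq0$ and $b_0=b_2-f_C\zeta$. The identities $f-b'=2e\varphi_0$ and $\gamma=0$ say that $b_1-fz-\mu b_0$ is orthogonal to $n$ and $\hat x$, hence also to $\zeta$. Its $\zeta$-component shows that $f_C$ is real. The vector is therefore real, and so it vanishes.

Up to axisymmetric inertias, the $K_A$ and $K_C$ terms in (2) are now
$$\mu|\dot a|^2-2f\,\dot a\cdot\dot z\qquad\text{and}\qquad \mu^{-1}|\dot c|^2-2f_C\,\dot c\cdot\dot\zeta .$$
Completing the square with $G=a+b_0+c/\mu$ gives
$$2T=\omega^\top J_0\omega+\varepsilon(2\dot q_1z\cdot\omega+\dot q_1^2)+k_2(2\dot q_2\zeta\cdot\omega+\dot q_2^2)+\mu|\dot G|^2, \tag{11}$$
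$$L=J_0\omega+\varepsilon\dot q_1z+k_2\dot q_2\zeta+\mu G\times\dot G,$$
where $k_2$ and the symmetric matrix $J_0$ are real constants. The limit of $G\cdot L/y$ vanishes on $\ker E$, so $J_0n$ is orthogonal to $\hat x$ and $n$. Thus $J_0n=jn$ for a real $j$, and $J_0$ acts as $j$ on the plane normal to $\zeta$.

*Moving the first hinge.* Take the zero-spin velocity with $(\dot q_1,\dot q_2)=(1,0)$, so that $\zeta\cdot\omega=0$. Eliminating $G\cdot\omega$ between $G\cdot L=0$ and $\zeta\cdot L=0$ gives
$$j\varepsilon\,z\cdot\zeta+\mu\,G\cdot\Big(\big[\varepsilon(a+b_0)\cdot\zeta-j\,a\cdot\zeta\big]z+j(z\cdot\zeta)a\Big)=0 .$$
Varying $c$ shows that the vector in large parentheses is parallel to $\zeta$ for every $a$. Its component along $z\times\zeta$ gives $j\,z\cdot\zeta=0$. The square bracket must then vanish for every $a$. Hence $j=\varepsilon>0$ and $b_0\cdot\zeta=z\cdot\zeta=0$.

*Moving the second hinge.* Take $(\dot q_1,\dot q_2)=(0,1)$, so that $\zeta\cdot\omega=-\frac12$. Then $J_0\omega+k_2\zeta=j\omega+j'\zeta$ for a constant $j'$. The same elimination shows that
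$$(j'/j)(a\cdot\zeta)^2-\tfrac12|a+b_0|^2$$
is independent of $a$. Its odd part gives $b_0\parallel z$.

Finally, choose the shape with $c=z$, and the velocity $\omega=z$, $\dot q_1=-1$, $\dot q_2=0$. Then $\dot G=0$, and (11) gives $2T=j-\varepsilon=0$. But $C$ is rotating, so $T>0$. ∎

### C.4 Completing the proof

Let $\delta\in\mathcal N_0$, normalized to $m_\delta=0$.

**First moments.** Write $h_\delta=h_A+h_B+h_C$, with each term fixed in its own part, $h_A\perp z$ and $h_C\perp\zeta$. If $\lambda$ is the coefficient of $yn$ in $h_C$, then $\dot h_\delta/y\to i\lambda Sn$. Lemma 2 gives $\lambda=0$, so $h_C=0$. By symmetry $h_A=0$. Then $\omega\times h_B=0$ on zero-spin velocities, and Lemma 3 gives $h_B=0$.

The mass and first moment of $\delta$ on each end part can thus be represented by signed point masses on its axis, which move with $B$. Since $m_\delta$ and $h_B$ vanish,
$$L_\delta=D_A\omega_A+D_B\omega+D_C\omega_C,$$
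with each real symmetric $D$ fixed in its own part.

**Rotational inertias.** As in (4), $L_\delta/y\to(e_C'W+f_C'S)n$, where $e_C'$ and $f_C'$ are the corresponding coefficients of $D_C$. By Lemma 2 both vanish, so $D_C$ is symmetric about $\zeta$. Likewise $D_A$ is symmetric about $z$. Therefore $J_\delta=D_A+D_B+D_C$ is constant in $B$. For constants $k_A$ and $k_C$, all zero-spin velocities satisfy
$$J_\delta\omega+k_A\dot q_1z+k_C\dot q_2\zeta=0 . \tag{12}$$
Taking the product with $z\times\zeta$ and using Lemma 3 gives $J_\delta(z\times\zeta)=0$. So $J_\delta$ has rank at most two.

Suppose the rank is two. Then $z\cdot\omega$ and $\zeta\cdot\omega$ are constant combinations of $\dot q_1$ and $\dot q_2$. On $\ker E$ the same holds for $\rho$ and $\sigma$, so $(\dot q_1,\dot q_2)$ are coordinates there. The solution with $(\dot q_1,\dot q_2)=(1,0)$ has $S=\sigma$ constant. Then (5) gives $2\sigma(\varphi_0+\nu)=\chi$, which is impossible.

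Suppose the rank is one. By (12), both $k_Az$ and $k_C\zeta$ lie in the range, so one of them vanishes. By Lemma 3 the other does not. After exchanging $A$ and $C$ if necessary, $J_\delta$ is a multiple of $\zeta\zeta^\top$ and $k_A=0$. Then (12) contradicts Lemma 4.

Hence $h_\delta=0$ and $J_\delta=0$ at every shape satisfying (S). These shapes form an open set, so Lemma 1(b) gives $\delta\in\mathcal N$. ∎

## Appendix D: Proof of Theorem 4(b)

**One example.** Hinge two bodies of mass 2 about $z$. Place their CoMs at unit vectors $a,b\perp z$ from one point of the axis. In the frames $(a,z\times a,z)$ and $(b,z\times b,z)$, take the physically consistent central inertias
$$\begin{bmatrix}5&0&1\\0&4&0\\1&0&5\end{bmatrix}\qquad\text{and}\qquad\operatorname{diag}(5,4,4).$$
Identify the plane normal to $z$ with $\mathbb C$, so that $a=1/t$ and $b=t$ with $t=e^{iq/2}$. Put $\chi=\cos q$, and write the angular velocities as $\omega_A=p+\alpha z$ and $\omega_B=p+\beta z$. Zero spin means
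$$(10-\chi)p+\bar p+\alpha/t=0,\qquad \operatorname{Re}(tp)+(6-\chi)\alpha+(5-\chi)\beta=0 .$$
With $\alpha=1$ and $\Delta=(9-\chi)(11-\chi)$, the solution is
$$p=\frac{t-(10-\chi)/t}{\Delta},\qquad \bar p=\frac{1/t-(10-\chi)t}{\Delta},\qquad \beta=\frac{(10-2\chi)/\Delta-(6-\chi)}{5-\chi}.$$

Suppose that body-fixed symmetric tensors satisfy $D_A\omega_A+D_B\omega_B=0$ along this motion. The normal component is a rational identity in $t$ with constant coefficients:
$$sp+(e_At^{-2}+e_Bt^2)\bar p+f_A/t+f_B\beta t=0 .$$
Here $s$ is the sum of the isotropic parts of the two tensors in the plane. The $e$'s are their traceless parts in the plane, and the $f$'s are their products with $z$.

The pole at $\chi=5$ gives $f_B=0$. At $\chi=9$ the residues of $p$ and $\bar p$ are opposite, and the two reciprocal values of $t^2$ give $e_A=e_B$ and $s=18e_A$. At $\chi=11$ the residues are equal, which gives $s=-22e_A$. So $s=e_A=e_B=0$, and then $f_A=0$. The axial component is now $k_A+k_B\beta=0$, so the axial moments $k_A$ and $k_B$ vanish too. Thus $D_A+D_B\equiv0$.

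Now let $\delta\in\mathcal N_0$ with $m_\delta=0$. Since $|h_\delta|$ is independent of $q$, one of the two bodies contributes no first moment normal to $z$. So $h_\delta$ is fixed in the other body, whose angular velocity must have zero cross product with it. Applying the previous result to $|h_\delta|^2\mathbf 1-h_\delta h_\delta^\top$ on that body alone gives $h_\delta=0$. As in C.4, $L_\delta$ then has the form $D_A\omega_A+D_B\omega_B$, so $J_\delta\equiv0$. By Lemma 1(b), this example has $\mathcal N_0=\mathcal N_\pi$.

**General mechanisms.** For two hinged bodies, $\mathcal N_0$ is the common kernel of matrices that depend analytically on the two inertias. By the example, $\mathcal N_0=\mathcal N_\pi$ outside the zero set of a nonzero analytic function.

In a general tree, fix a shape and lock everything except one hinge. The composite inertias of the two sides depend linearly and surjectively on $\pi$. For almost every $\pi$ they avoid that zero set, at the chosen shape and hence at nearby shapes. Any $\delta\in\mathcal N_0$ with $m_\delta=0$ therefore has $h_\delta=0$ and $J_\delta=0$ on an open set of shapes. Lemma 1(b) gives $\delta\in\mathcal N$. ∎
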